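# A Short Convergence Proof for Event-Triggered Distributed Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article gives a short convergence proof for the event-triggered proportional–integral algorithm of Xu, Yi, Shi, Johansson, Chai, and Yang. The graph is undirected and connected, the local cost functions have Lipschitz gradients, and their average attains its minimum. We treat the disagreement among the agents as a damped oscillator and derive one energy inequality. It yields consensus and asymptotic stationarity when each of the two gains exceeds an explicit threshold, and exponential convergence when the Polyak–Łojasiewicz condition also holds. These thresholds admit all the gains of the original theorem, and the one for the integral gain cannot be lowered in general. Zeno behavior is excluded for all positive gains. For the original gains, a supplementary calculation recovers the original constants in the exponential bounds, after a missing factor $1/n$ is restored in one of them.**

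***Index Terms*—Damped oscillator, distributed nonconvex optimization, event-triggered communication, Polyak–Łojasiewicz (P–Ł) condition, Zeno behavior.**

## I. Introduction

Proportional–integral (PI) feedback is a basic tool of continuous-time distributed optimization. Wang and Elia [1] applied it to convex problems. Kia et al. [2] gave a version in which only the decision variables are exchanged, together with an event-triggered implementation for strongly convex costs. For nonconvex costs, Yi et al. [3] analyzed the discrete-time counterpart, and Ou and Lu [4] recently studied a general discrete-time primal–dual framework. Li et al. [5] used dissipativity to treat a related continuous-time algorithm with nonconvex local costs and a strongly convex sum.

Xu et al. [6] combined the PI algorithm with exponentially decaying triggering thresholds, of the kind used for consensus in [7]. Their main theorem [6, Th. 1] excludes Zeno behavior and, for suitable gains, establishes consensus and asymptotic stationarity without convexity. Their second theorem gives an exponential rate under the Polyak–Łojasiewicz (P–Ł) condition. Theirs is the only proof of these results that we know. It tracks the distance of the integral state from a moving target through a Lyapunov function with four main components, one of which contains the pseudoinverse of the Laplacian. The four derivatives are bounded separately and then balanced by coupled conditions on the gains.

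This article makes two contributions, both for connected undirected graphs and smooth local costs whose average attains its minimum.

1) We prove [6, Th. 1] by adding one identity and two elementary inequalities, in which the unwanted terms cancel exactly. No moving target, pseudoinverse, or Hessian is needed. The gains need only satisfy $\alpha\lambda>2L_f$ and $\beta^2\lambda>L_f^2$, where $\lambda$ is the algebraic connectivity and $L_f$ is the smoothness constant.
2) Under the P–Ł condition, the same energy inequality gives exponential convergence. For the gains of [6], it certifies a faster rate than [6, Th. 2].

Several ingredients come from earlier work. Platt and Barr [8] viewed multiplier dynamics as a damped oscillator, and Sohrabi et al. [9] did so for PI multiplier updates. Feijer and Paganini [10] used velocity-based Lyapunov functions for convex primal–dual dynamics. Hong et al. [11] used differences of iterates in a potential function for nonconvex problems. Retaining the negative squared velocity in the descent estimate is the continuous-time form of a device used in [12]. What we add is an energy that makes these ingredients cancel for the algorithm of [6], and the resulting gain condition.

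Section II fixes the setting, Section III states the results, Section IV gives two examples, and Section V concludes. The proofs are collected in the Appendix.

*Notation:* We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\otimes$ for the Kronecker product, and $\rho(\cdot)$ for the spectral radius. The all-ones vector is $\mathbf 1_n$, and $\mathbf I$ is an identity matrix.

## II. Problem Formulation and Motivation

Let $n\ge2$ agents communicate over a fixed weighted undirected graph $\mathcal G$ with Laplacian $L=[L_{ij}]$. Agent $i$ knows a function $f_i:\mathbb R^p\to\mathbb R$, and the common task is

$$\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

As in [6], the set $\mathbb X^\star$ of minimizers is assumed throughout to be nonempty. The minimum value is denoted by $f^\star$.

*Assumption 1:* Any two agents are joined by a path in $\mathcal G$.

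*Assumption 2:* Every $f_i$ is differentiable, and there is $L_f>0$ such that

$$\|\nabla f_i(x)-\nabla f_i(x')\|\le L_f\|x-x'\|\quad\forall x,x'\in\mathbb R^p.\tag{2}$$

We denote the smallest positive eigenvalue of $L$ by $\lambda$.

*Remark 1:* In [6], the $f_i$ are also required to be twice continuously differentiable. We use only the consequence of (2) that a gradient changes at most $L_f$ times as fast as its argument. This is also the motivation for working with velocities: the local gradients need not tend to zero, but their rates of change are controlled by the motion of the agents.

## III. Main Results

The algorithm of [6] is

$$\dot x_i=-\alpha\sum_{j=1}^nL_{ij}\hat x_j-\beta v_i-\nabla f_i(x_i),\tag{3a}$$

$$\dot v_i=\beta\sum_{j=1}^nL_{ij}\hat x_j,\qquad \sum_{j=1}^n v_j(0)=0,\tag{3b}$$

where $\alpha,\beta>0$, the $x_i(0)$ are arbitrary, and $\hat x_j(t)=x_j(t^j_k)$ for $t\in[t^j_k,t^j_{k+1})$. The triggering times are $t^i_1=0$ and

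$$t^i_{k+1}=\inf\{t>t^i_k:\|x_i(t)-x_i(t^i_k)\|>a_ie^{-b_it}\},\tag{4}$$

where $a_i,b_i>0$ and $\inf\emptyset=\infty$. Thus, as in [6], an agent stays silent for as long as its error remains within the threshold. Put $a=\max_i a_i$, $b=\min_i b_i$, and $\bar x=\frac1n\sum_i x_i$.

The gains admitted in [6] are

$$3\beta+\kappa_1\le\alpha\le\kappa_2\beta,\qquad \beta>\max\Big\{\frac{\kappa_1}{\kappa_2-3},\kappa_3\Big\},\tag{5}$$

where

$$\kappa_1=\frac1\lambda\Big[\frac{4L_f^4+1}{\kappa_3}+4L_f^2+1\Big],\qquad \kappa_2=\sqrt{\kappa_3^2-\kappa_3}-\frac1\lambda,$$

$$\kappa_3>\max\Big\{\tfrac12\Big[1+\sqrt{1+(6+2/\lambda)^2}\Big],\,4L_f^2\Big\}.$$

The first result contains [6, Th. 1].

**Theorem 1:** Under Assumptions 1 and 2, algorithm (3) with triggering law (4) has the following properties.

1) For all $\alpha,\beta>0$, the solution exists on $[0,\infty)$ and there is no Zeno behavior, i.e., each bounded interval contains finitely many triggering times.
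2) If

$$\alpha\lambda>2L_f\quad\text{and}\quad\beta^2\lambda>L_f^2,\tag{6}$$

and in particular if (5) holds, then

$$\lim_{t\to\infty}\Big(\frac1n\sum_{i=1}^n\|x_i(t)-\bar x(t)\|+\|\nabla f(\bar x(t))\|\Big)=0.\tag{7}$$

*Proof:* See Appendix B. ■

*Remark 2:* Without triggering errors, the vector $y$ of deviations $x_i-\bar x$ obeys an oscillator equation with damping $\alpha L$ and stiffness $\beta^2L$. The forcing is the rate of change of the gradients. The proof tests this equation against $\dot y+L_fy$, a classical type of multiplier. Condition (6) says that damping and stiffness exceed those of the critically damped polynomial $(s+L_f)^2$.

An exponential rate follows from one more assumption.

*Assumption 3:* There is $\nu>0$ for which the P–Ł inequality holds:

$$\|\nabla f(x)\|^2\ge2\nu(f(x)-f^\star)\quad\forall x\in\mathbb R^p.\tag{8}$$

Let $\mathcal P(x)$ be any point of the closed set $\mathbb X^\star$ nearest to $x$. The following known fact, cf. [13, Th. 2], converts cost gaps into distances.

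**Lemma 1:** Under Assumptions 2 and 3,

$$\|x-\mathcal P(x)\|^2\le\frac2\nu(f(x)-f^\star)\quad\forall x\in\mathbb R^p.\tag{9}$$

*Proof:* See Appendix C. ■

**Theorem 2:** Consider (3) and (4) under Assumptions 1–3 and condition (6). Choose any $\ell\ge L_f$, for instance $\ell=L_f$, such that

$$\kappa:=\min\Big\{\alpha\lambda-2\ell,\ \frac{2\ell(\beta^2-\ell^2/\lambda)}{\beta^2+\alpha\ell}\Big\}>0.\tag{10}$$

For every $0<r<\min\{\kappa,\nu,2b\}$ and every initial state, there is $c>0$ such that, for all $t\ge0$,

$$\frac1n\sum_{i=1}^n\|x_i(t)-\bar x(t)\|^2+f(\bar x(t))-f^\star\le ce^{-rt},\tag{11}$$

$$\frac1n\sum_{i=1}^n\|x_i(t)-\mathcal P(\bar x(t))\|^2\le\Big(1+\frac1{2\nu}\Big)ce^{-rt}.\tag{12}$$

If (5) holds, then $\ell=\max\{1,L_f\}$ gives $\kappa\ge3/4$.

*Proof:* See Appendix C. ■

*Remark 3:* The rate in [6, Th. 2] is $\epsilon_1/\epsilon_2$. The definitions in [6, App. A] give $\epsilon_1\le\min\{1,\nu\}$ and $\epsilon_2=\max\{(c_3+1)/2,1/b\}$, where $c_3=1/\lambda+\alpha/\beta>3$. Hence

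$$\frac{\epsilon_1}{\epsilon_2}\le r_0:=\min\Big\{\frac2{c_3+1},\frac\nu2,b\Big\}<\min\Big\{\frac34,\nu,2b\Big\},\tag{13}$$

so Theorem 2 improves that rate. The counterpart of (12) in [6] is printed without the factor $1/n$. Example 2 shows that it is false in that form.

The prefactor $c$ obtained from our energy can be larger than the prefactor $c_1$ of [6]. Since $c_1$ is defined through the Lyapunov function of [6], we use that function to recover it. Neither theorem above depends on this supplement.

**Proposition 1:** Consider (3) and (4) under Assumptions 1–3 and condition (5). Then (11) and (12) hold with $r=r_0$ and with $c$ equal to the constant $c_1$ of [6], recalled in (28).

*Proof:* See Appendix D. ■

## IV. Examples

*Example 1 (the threshold for $\beta$ cannot be lowered):* Join two agents by an edge of weight $\lambda/2$, and let $f_1(x)=L_fx^2/2=-f_2(x)$ on $\mathbb R$. Then $f\equiv0$, and Assumptions 1–3 hold. Put

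$$d=\frac{x_1-x_2}2,\qquad s=\beta v_1+L_f\frac{x_1+x_2}2,\qquad \eta=\frac{\hat x_1-\hat x_2}2-d.$$

By (3) and (4), we have $|\eta|\le a$ and

$$\dot d=-\alpha\lambda(d+\eta)-s,\qquad \dot s=(\beta^2\lambda-L_f^2)d+\beta^2\lambda\eta.$$

Suppose that $\beta^2\lambda<L_f^2$. For every $\alpha>0$, the equation $\mu^2+\alpha\lambda\mu+\beta^2\lambda-L_f^2=0$ has a root $\mu>0$, and $m=\mu d-s$ satisfies

$$\dot m=\mu m-(\mu\alpha+\beta^2)\lambda\eta.$$

If $|m(0)|$ is large enough, then $|m|$ grows exponentially. A bounded $d$ would allow only linear growth of $s$ and $m$. Hence $d$ is unbounded, and (7) fails.

*Example 2 (the factor $1/n$):* Let $f_i(x)=x^2/2$, $\nu=1$, $x_i(0)=1$, $v_i(0)=0$, and $b_i=1$, with gains satisfying (5). Formula (28) gives $c_1=2+4a^2\epsilon_8$, where $\epsilon_8$ does not depend on $a$. At $t=0$, the printed bound [6, eq. (10)] reads $n\le3+6a^2\epsilon_8$, which fails for $n\ge4$ and small $a$. The same $f$ gives equality in (9), so the constant $2\nu$ in [6, Lemma 1] should read $\nu/2$.

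## V. Conclusion

For smooth costs on a connected undirected graph, one oscillator energy proves asymptotic stationarity of the algorithm of [6] under (6). It also proves exponential convergence when the P–Ł condition holds. The threshold for $\beta$ is best possible over this class of problems. We have not determined the best threshold for $\alpha$.

## Appendix

### A. Proof Preparation

1\) *Notation.* Stack the vectors $x_i$, $v_i$, and $\hat x_i-x_i$ into $\boldsymbol x$, $\boldsymbol v$, and $\boldsymbol e$. Stack $\nabla f_i(x_i)$ into $g$ and $\nabla f_i(\bar x)$ into $g^0$. Let

$$\boldsymbol L=L\otimes\mathbf I_p,\qquad \boldsymbol H=\tfrac1n\mathbf 1_n\mathbf 1_n^T\otimes\mathbf I_p,\qquad \boldsymbol K=\mathbf I-\boldsymbol H.$$

Then $\boldsymbol H$ and $\boldsymbol K$ are complementary orthogonal projections, and $\boldsymbol{KL}=\boldsymbol{LK}=\boldsymbol L$. By Assumption 1, $\boldsymbol L\ge\lambda\mathbf I$ on the range of $\boldsymbol K$. Define

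$$y=\boldsymbol{Kx},\qquad u=-\boldsymbol Hg,\qquad h=\boldsymbol Hg^0=\mathbf 1_n\otimes\nabla f(\bar x),\qquad \phi=n(f(\bar x)-f^\star).$$

Equations (3) and (4) give

$$\dot{\boldsymbol x}=-\alpha\boldsymbol L(y+\boldsymbol e)-\beta\boldsymbol v-g,\qquad \dot{\boldsymbol v}=\beta\boldsymbol L(y+\boldsymbol e),\tag{14}$$

$$\|\boldsymbol e(t)\|^2\le na^2e^{-2bt}.\tag{15}$$

In particular, $\boldsymbol{Hv}\equiv0$ and $u=\boldsymbol H\dot{\boldsymbol x}=\mathbf 1_n\otimes\dot{\bar x}$.

2\) *Descent of the average.* Every function of time differentiated below is locally Lipschitz, and relations between derivatives hold almost everywhere. By (2),

$$\|g-g^0\|\le L_f\|y\|,\qquad \|\dot g\|\le L_f\|\dot{\boldsymbol x}\|,\qquad \|\dot g^0\|\le L_f\|u\|.\tag{16}$$

Since $\dot\phi=\langle h,u\rangle$ and $h+u=\boldsymbol H(g^0-g)$,

$$2\dot\phi=\|h+u\|^2-\|u\|^2-\|h\|^2\le L_f^2\|y\|^2-\|u\|^2-\|h\|^2.\tag{17}$$

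3\) *Condition (5) implies (6).* Under (5), we have $\beta>\kappa_3>\max\{\frac72+\frac1\lambda,4L_f^2\}$ and $\kappa_1\lambda>4L_f^2+1$. The two bounds on $\alpha$ therefore give

$$(\alpha-\beta)\lambda>4L_f^2+3,\qquad 3<\frac\alpha\beta<c_3\le\sqrt{\kappa_3^2-\kappa_3}<\beta-\frac12.\tag{18}$$

Since $\beta\lambda>1$, it follows that $\beta^2\lambda>\alpha\lambda>4L_f^2+4$, which implies (6).

### B. Proof of Theorem 1

1\) *Absence of Zeno behavior.* Between triggering times, the right-hand side of (3) is globally Lipschitz in the state. Each trigger resets an error to zero while its threshold is positive. The solution can thus be continued from one triggering time to the next, and it exists on $[0,\infty)$ unless these times accumulate at some finite $T$.

Suppose that they do. On $[0,T)$, relations (2), (14), and (15) bound $\|(\dot{\boldsymbol x},\dot{\boldsymbol v})\|$ by a constant times $1+\|(\boldsymbol x,\boldsymbol v)\|$. By Grönwall's inequality, the state is bounded there, so $\|\dot{\boldsymbol x}\|\le C_T$ for some $C_T>0$. Between consecutive triggers of agent $i$ before $T$, the state $x_i$ moves by at least $a_ie^{-b_iT}$. These triggers are therefore at least $a_ie^{-b_iT}/C_T$ apart, which contradicts accumulation.

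2\) *The energy inequality.* Fix $\ell\ge L_f$ satisfying (10); by (6), $\ell=L_f$ will do. Define

$$q=-\alpha\boldsymbol Ly-\beta\boldsymbol v-\boldsymbol Kg,\qquad z=q+\ell y.$$

The vectors $y,q,z$ lie in the range of $\boldsymbol K$, and so are orthogonal to $u$. From (14),

$$\dot y=q-\alpha\boldsymbol{Le},\qquad \dot z=-(\alpha\boldsymbol L-\ell\mathbf I)\dot y-\beta^2\boldsymbol L(y+\boldsymbol e)-\boldsymbol K\dot g.\tag{19}$$

With $\boldsymbol M=(\beta^2+\alpha\ell)\boldsymbol L-2\ell^2\mathbf I$, let

$$E=\|z\|^2+\langle y,\boldsymbol My\rangle,\qquad V=E+2\ell\phi.\tag{20}$$

Because $(\beta^2+\alpha\ell)\lambda>3\ell^2$ and $\|z\|^2\le2\|q\|^2+2\ell^2\|y\|^2$,

$$\|z\|^2+\ell^2\|y\|^2\le E\le2\|q\|^2+(\beta^2+\alpha\ell)\langle y,\boldsymbol Ly\rangle.\tag{21}$$

Write $\mathcal R$ for any term of absolute value at most $C\sqrt E\,\|\boldsymbol e\|$, where $C$ depends only on $\alpha,\beta,\ell$, and $L$. Substitute (19) into $\dot E=2\langle z,\dot z\rangle+2\langle\boldsymbol My,\dot y\rangle$. Each term containing $\boldsymbol e$ pairs it with $y$ or $z$, so it is of type $\mathcal R$ by (21). Thus

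$$\begin{aligned}\dot E&=-2\langle q+\ell y,(\alpha\boldsymbol L-\ell\mathbf I)q+\beta^2\boldsymbol Ly\rangle+2\langle\boldsymbol My,q\rangle-2\langle z,\dot g\rangle+\mathcal R\\&=-2\langle q,(\alpha\boldsymbol L-\ell\mathbf I)q\rangle-2\ell\beta^2\langle y,\boldsymbol Ly\rangle-2\ell^2\langle y,q\rangle-2\langle z,\dot g\rangle+\mathcal R.\end{aligned}\tag{22}$$

Since $\dot{\boldsymbol x}=q+u-\alpha\boldsymbol{Le}$ and $q\perp u$, (16) gives

$$\begin{aligned}-2\langle z,\dot g\rangle&\le2\ell\|z\|\|q+u\|+\mathcal R\le\ell\big(\|z\|^2+\|q\|^2+\|u\|^2\big)+\mathcal R\\&=2\ell\|q\|^2+2\ell^2\langle y,q\rangle+\ell^3\|y\|^2+\ell\|u\|^2+\mathcal R.\end{aligned}\tag{23}$$

Add (22), (23), and $\ell$ times (17). The terms in $\langle y,q\rangle$ and $\|u\|^2$ cancel, leaving

$$\dot V\le-2\langle q,(\alpha\boldsymbol L-2\ell\mathbf I)q\rangle-2\ell\langle y,(\beta^2\boldsymbol L-\ell^2\mathbf I)y\rangle-\ell\|h\|^2+\mathcal R.\tag{24}$$

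The first two terms sum to at most

$$-2(\alpha\lambda-2\ell)\|q\|^2-2\ell(\beta^2-\ell^2/\lambda)\langle y,\boldsymbol Ly\rangle,$$

which is at most $-\kappa E$ by (10) and (21). For any $0<r<\kappa$, Young's inequality gives $\mathcal R\le(\kappa-r)E+C^2\|\boldsymbol e\|^2/(4(\kappa-r))$. By (15), with $C_r=C^2na^2/(4(\kappa-r))$,

$$\dot V\le-rE-\ell\|h\|^2+C_re^{-2bt}.\tag{25}$$

3\) *Convergence.* We finish with the usual Barbălat-type argument. Since $V\ge0$, integrating (25) shows that $E$ and $\|h\|^2$ are integrable on $[0,\infty)$. Hence $y$, $q$, and $h$ are square integrable. So are $\dot y=q-\alpha\boldsymbol{Le}$ and $\dot h$, because (16) gives

$$\|\dot h\|\le\ell\|u\|\le\ell\|h\|+\ell^2\|y\|.$$

The function $\|y\|^2+\|h\|^2$ therefore has an integrable derivative, so it has a limit. As the function is itself integrable, the limit is zero. This proves (7). ■

### C. Proofs of Lemma 1 and Theorem 2

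1\) *Lemma 1.* We use the standard path-length argument, as in [13]. Let $\dot\xi=-\nabla f(\xi)$ with $\xi(0)=x$, and put $\psi=f(\xi)-f^\star$. By (8), $\dot\psi=-\|\dot\xi\|^2\le-2\nu\psi$, so $\psi\to0$. While $\psi>0$,

$$-\frac{d}{dt}\sqrt\psi=\frac{\|\dot\xi\|^2}{2\sqrt\psi}\ge\sqrt{\nu/2}\,\|\dot\xi\|,$$

and $\xi$ stops if $\psi$ reaches zero. The path thus has length at most $\sqrt{2\psi(0)/\nu}$ and converges to a point of $\mathbb X^\star$. This gives (9). ■

2\) *Theorem 2.* By (8), $\|h\|^2\ge2\nu\phi$. Since $r<\nu$, (25) gives $\dot V\le-rV+C_re^{-2bt}$. Integrating and using $V\ge\ell^2\|y\|^2+2\ell\phi$, we obtain

$$\|y\|^2+4\phi\le nce^{-rt},\tag{26}$$

where

$$c=\frac1n\max\Big\{\frac1{\ell^2},\frac2\ell\Big\}\Big(V(0)+\frac{C_r}{2b-r}\Big).$$

Inequality (26) implies (11). It also implies (12), because orthogonality and Lemma 1 give

$$\sum_{i=1}^n\|x_i-\mathcal P(\bar x)\|^2=\|y\|^2+n\|\bar x-\mathcal P(\bar x)\|^2\le\|y\|^2+\frac2\nu\phi\le\Big(1+\frac1{2\nu}\Big)\big(\|y\|^2+4\phi\big).$$

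Finally, let (5) hold and take $\ell=\max\{1,L_f\}$. Part 3 of Appendix A gives $\beta^2\lambda>\alpha\lambda>4\ell^2$, so $\kappa\ge\min\{2,\frac{3\ell}{2(1+\ell)}\}\ge\frac34$. ■

### D. Proof of Proposition 1

This part serves only to match the numerical prefactor of [6]. Let

$$w=\boldsymbol v+\frac1\beta\boldsymbol Kg^0,\qquad \boldsymbol P=\boldsymbol L^++\frac\alpha\beta\boldsymbol K,$$

where $\boldsymbol L^+$ is the pseudoinverse of $\boldsymbol L$. Note that $\rho(\boldsymbol P)=c_3$. Twice the function $F$ in [6, eq. (23)] is

$$U=\|y\|^2+2\langle y,w\rangle+\langle w,\boldsymbol Pw\rangle+2\phi,\tag{27}$$

and the prefactor of [6] is

$$c_1=\frac{\max\{4,b\}}n\Big(\frac{U(0)}2+\frac{na^2\epsilon_8}b\Big),\qquad \epsilon_8=\frac{(\alpha+\beta)\rho(L)+\beta}2.\tag{28}$$

Since $\alpha/\beta>3$,

$$\tfrac23\|y\|^2+2\phi\le U\le2\|y\|^2+(c_3+1)\|w\|^2+2\phi.\tag{29}$$

By (14),

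$$\dot y=-\alpha\boldsymbol L(y+\boldsymbol e)-\beta w-\boldsymbol K(g-g^0),\qquad \dot w=\beta\boldsymbol L(y+\boldsymbol e)+\tfrac1\beta\boldsymbol K\dot g^0.$$

Using $\beta\boldsymbol{PL}=\beta\boldsymbol K+\alpha\boldsymbol L$, we get $\dot U=T_1+T_2+T_3+2\dot\phi$, with the terms defined and bounded as follows:

$$\begin{aligned}T_1&=-2(\alpha-\beta)\langle y,\boldsymbol L(y+\boldsymbol e)\rangle-2\beta\langle w,w-\boldsymbol e\rangle\\&\le-(\alpha-\beta)\lambda\|y\|^2-\beta\|w\|^2+2\epsilon_8\|\boldsymbol e\|^2,\\[4pt]T_2&=-2\langle y+w,g-g^0\rangle\le2L_f\|y\|^2+2L_f\|y\|\|w\|\\&\le\big(2+\tfrac52L_f^2\big)\|y\|^2+\tfrac12\|w\|^2,\\[4pt]T_3&=\tfrac2\beta\langle y+\boldsymbol Pw,\dot g^0\rangle\le\|u\|^2+\frac{L_f^2(1+c_3)}{\beta^2}\big(\|y\|^2+c_3\|w\|^2\big)\\&\le\|u\|^2+\tfrac12L_f^2\|y\|^2+L_f^2\|w\|^2.\end{aligned}$$

These bounds use (16) and the Young and Cauchy–Schwarz inequalities. The last one also uses $c_3>3$ and $c_3(c_3+1)<\beta^2$, which follow from (18).

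Now add (17). The coefficient of $\|y\|^2$ is $2+4L_f^2-(\alpha-\beta)\lambda<-1$ by (18). The coefficient of $\|w\|^2$ is $\frac12+L_f^2-\beta<\frac12-\frac34\beta<-2$, because $\beta>\max\{\frac72,4L_f^2\}$. By (8), (13), (15), and (29),

$$\dot U\le-\|y\|^2-2\|w\|^2-2\nu\phi+2\epsilon_8\|\boldsymbol e\|^2\le-r_0U+2\epsilon_8na^2e^{-2bt}.$$

Since $2b-r_0\ge b$, integration yields

$$\|y\|^2+4\phi\le2U\le\Big(2U(0)+\frac{4na^2\epsilon_8}b\Big)e^{-r_0t}\le nc_1e^{-r_0t}.$$

This is (26) with $c=c_1$ and $r=r_0$, so (11) and (12) follow as in Appendix C. ■

## References

[1] J. Wang and N. Elia, "Control approach to distributed optimization," in *Proc. Annu. Allerton Conf. Commun., Control, Comput.*, 2010, pp. 557–561.

[2] S. S. Kia, J. Cortés, and S. Martínez, "Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication," *Automatica*, vol. 55, pp. 254–264, 2015.

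[3] X. Yi, S. Zhang, T. Yang, T. Chai, and K. H. Johansson, "Linear convergence of first- and zeroth-order primal–dual algorithms for distributed nonconvex optimization," *IEEE Trans. Autom. Control*, vol. 67, no. 8, pp. 4194–4201, 2022.

[4] Z. Ou and J. Lu, "A unifying primal-dual proximal framework for distributed nonconvex optimization," 2026, arXiv:2603.09524.

[5] W. Li, P. J. Antsaklis, and H. Lin, "Primal-dual algorithm for distributed optimization: A dissipativity-based perspective," 2026, arXiv:2602.07196.

[6] L. Xu, X. Yi, Y. Shi, K. H. Johansson, T. Chai, and T. Yang, "Distributed nonconvex optimization with event-triggered communication," *IEEE Trans. Autom. Control*, vol. 69, no. 4, pp. 2745–2752, 2024.

[7] G. S. Seyboth, D. V. Dimarogonas, and K. H. Johansson, "Event-based broadcasting for multi-agent average consensus," *Automatica*, vol. 49, no. 1, pp. 245–252, 2013.

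[8] J. C. Platt and A. H. Barr, "Constrained differential optimization," in *Proc. Neural Inf. Process. Syst.*, 1987, pp. 612–621.

[9] M. Sohrabi, J. Ramirez, T. H. Zhang, S. Lacoste-Julien, and J. Gallego-Posada, "On PI controllers for updating Lagrange multipliers in constrained optimization," 2024, arXiv:2406.04558.

[10] D. Feijer and F. Paganini, "Stability of primal–dual gradient dynamics and applications to network optimization," *Automatica*, vol. 46, no. 12, pp. 1974–1981, 2010.

[11] M. Hong, D. Hajinezhad, and M.-M. Zhao, "Prox-PDA: The proximal primal-dual algorithm for fast distributed nonconvex optimization and learning over networks," in *Proc. Int. Conf. Mach. Learn.*, 2017, pp. 1529–1538.

[12] Z. Li, H. Bao, X. Zhang, and P. Richtárik, "PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization," in *Proc. Int. Conf. Mach. Learn.*, 2021, arXiv:2008.10898.

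[13] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," in *Proc. Joint Eur. Conf. Mach. Learn. Knowl. Discov. Databases*, 2016, pp. 795–811.
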